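# Minimax Semi-supervised Event Time Regression on Peaks and Change Points of Latent Encounter Intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Event times that are missing from electronic health records are often inferred from the times at which a patient's encounter intensities peak or rise fastest. These features are latent, and it has been unclear how far a large unlabeled cohort can compensate for the error in recovering them. We determine, up to constant factors, the minimax rate for the effects of two or more such features in a proportional odds model with $n$ labeled patients, $N$ unlabeled patients and on the order of $\tau$ encounters per patient. The intensities are $s$-Hölder and follow an unknown distribution. The rate is $n^{-1/2}+\varepsilon(n+N,\tau)$, where $\varepsilon$ is explicit and has three phases. Put $r=s-1$ for peaks and $r=s-2$ for change points. At first $\varepsilon(M,\tau)=(M\tau)^{-r/(2s+1)}$, as though all patients shared one intensity. Beyond $M=\tau^{r-1}$ it stalls at $\tau^{-r^2/(2s+1)}$, and further patients bring only a logarithmic gain. For bounded $\tau$ it has order $(\log\log M/\log M)^r$. Root-$n$ estimation can therefore be possible long before individual features are recovered to root-$n$ accuracy, but with sparse records no polynomial amount of unlabeled data suffices.

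**Keywords:** Cox process, electronic health records, measurement error, minimax rate, proportional odds model, semi-supervised learning.

## 1 Introduction

Electronic health records (EHR) list when each clinical code was entered, but rarely state when a disease began or recurred. Chart review supplies that date for a small sample only. Annotation algorithms therefore rely on the shape of the encounter history. Hassett et al. (2017) used the times at which code counts peak. Uno et al. (2018) used the times at which they change most sharply, which are called change points.

Liang et al. (2021) placed these rules in a statistical framework. Their multi-modal automated time annotation (MATA) method estimates each patient's intensities by the functional principal component analysis (FPCA) of Wu et al. (2013). It then extracts peaks and change points and enters them in a proportional odds (PO) model. They argue that feature error is negligible when the unlabeled sample is large enough. Their root-$n$ theorem, as they note, treats the features as known, and their separate bound on feature error requires the number of encounters per patient to diverge. Yet for seven of the nine code groups in their data, over 70% of patients have at most three encounters. How many labels, patients and encounters does the problem require?

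In this paper we answer that question for all three resources at once. Let $\tau$ be the order of the number of encounters per patient, and let $r$ be the smoothness of the derivative whose zero defines the feature. One record locates a feature to within $\delta\asymp\tau^{-r/(2s+1)}$. For a peak, this is the classical rate of mode estimation (Has'minskii, 1979). Making $\delta$ smaller than $n^{-1/2}$ would take more than $n$ encounters per patient. We show that the effect of this error on the regression can be reduced from $\delta$ to $\delta^r$, and that an unlabeled patient is as useful for this purpose as a labeled one. Below $\delta^r$, progress is logarithmic in the cohort size, and we find its exact order.

The barrier has a simple cause. A ripple of wavelength $\delta$ can move the feature by $\delta^r$. The direction of the move depends on where the feature lies inside an interval that a single record cannot resolve.

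Several lines of work are related. Kneip and Gasser (1992) studied averages of estimated landmarks, and Panaretos and Zemel (2016) studied registration of point processes. Cai and Yuan (2011) and Bigot and Gendre (2013) obtained minimax trade-offs between subjects and measurements for a mean curve and for a common template. Our problem is also one of incidental parameters. The closest result there is that of Bonhomme et al. (2024), who remove bias to any fixed order when each subject's nuisance parameter has bounded dimension. Here it is a function. Koltchinskii and Zhilova (2021) found rates for smooth functionals in Gaussian shift models in which the estimation error is likewise raised to the power of the smoothness. Their lower bounds concern the worst functional in a class. To our knowledge, the minimax rate was not known for regression on latent landmarks, or even for their population mean.

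Our proofs borrow several ideas. Unbiased estimation of Taylor terms about a pilot goes back to Ibragimov et al. (1986). Truncating products by their total resolution appears in Kerkyacharian and Picard (1996) and Robins et al. (2008). Pairing approximation with moment matching to obtain logarithmic gains is due to Lepski et al. (1999). Our estimating equation combines corrected scores with instruments, both standard in measurement error models (Carroll et al., 2006). The new ingredients are a multiscale correction for the zero of a function, with the optimal balance of bias and variance, and a lower bound that couples perturbations at two scales.

Section 2 describes the models and the estimator, and Section 3 states the results. Section 4 works out the conditions for root-$n$ estimation. Section 5 discusses limitations. All proofs are in the Appendices.

## 2 Semi-supervised Estimation with Corrected Features

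Scale the study period to $[0,1]$. A patient has baseline covariates $U$, an event time $T$, a follow-up time $C\le1$, and encounter processes $\mathcal N=(\mathcal N_1,\dots,\mathcal N_q)$, which we call the record. For $M=n+N$ independent, identically distributed patients we observe $U$, $C$ and the record on $[0,C]$. For the first $n$ we also observe $X=\min(T,C)$ and $\Delta=1(T\le C)$.

### 2.1 Models

**Point Process Model.** Each patient has a random vector of nonnegative functions $\Lambda=(\lambda_1,\dots,\lambda_q)$. Given $(U,\Lambda,T,C)$, the $\mathcal N_j$ are independent Poisson processes with intensities $\tau\lambda_j$, where $\tau\ge1$.

There are $p$ features. Feature $a$ is specified by a code $j(a)$, an order $\nu_a\in\{1,2\}$, and a nondegenerate compact interval $I_a\subset(0,1)$, its window. Windows attached to the same code are disjoint. The feature $W_a$ is the zero in $I_a$ of

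$$g_a=\lambda_{j(a)}^{(\nu_a)}.$$

It is a peak if $\nu_a=1$ and a change point if $\nu_a=2$. Put $\nu=\max_a\nu_a$.

**Event Time Model.** With $Z=(U^\top,W^\top)^\top$,

$$\mathrm{pr}(T\le t\mid U,\Lambda)=\frac{\alpha(t)e^{\beta^\top Z}}{1+\alpha(t)e^{\beta^\top Z}},$$

where $\alpha$ is an unknown increasing function. The target is $\beta$. The joint law of $(U,\Lambda)$ is unknown.

### 2.2 Estimation

Assigning the points of a record independently at random to several *pieces* produces Poisson processes that are independent given $\Lambda$. Both steps use this splitting.

#### 2.2.1 Step I: Correction of Functions of the Features

For a smooth function $\psi$ on $[0,1]^p$, we compute from a single record a statistic $\widehat S_M(\psi)$ whose conditional mean is close to $\psi(W)$. It is meant to be averaged over $M$ patients, so its variance may grow with $M$.

When $M$ is at most a fixed power of $\tau$, we approximate the zero of $g_a$ by a few Newton-type steps from a pilot, and estimate the resulting polynomial one resolution level at a time. For larger $M$, we integrate a band-limited version of $1\{g_a(t)>0\}$. Appendix A gives the formulas.

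#### 2.2.2 Step II: PO Model Estimation

Let $F=1(C=1)$, $Z^+=(1,Z^\top)^\top$, $\gamma_0=(\log\alpha(1),\beta^\top)^\top$ and $\sigma(x)=e^x/(1+e^x)$. Given $F=1$ and $(U,\Lambda)$, the status $\Delta$ has mean $\sigma(\gamma_0^\top Z^+)$.

Split each complete record in half. From the first half, form $V$ by replacing each $W_a$ in $Z^+$ with $\widehat S_{M_0}(w\mapsto w_a)$. Here $M_0$ is a constant chosen in Appendix B. Let $\bar V$ be $V$ with these coordinates clipped to $[0,1]$. From the second half, compute

$$\widehat\sigma(\gamma)=\widehat S_M\big[w\mapsto\sigma\{(1,U^\top,w^\top)\gamma\}\big].$$

Define

$$\widehat\Psi(\gamma)=\frac1n\sum_{i=1}^nF_iV_i\{\Delta_i-\sigma(\gamma^\top\bar V_i)\}-\frac1M\sum_{i=1}^MF_iV_i\{\widehat\sigma_i(\gamma)-\sigma(\gamma^\top\bar V_i)\}.\tag{1}$$

The first term is a plug-in score. The second estimates its bias and uses no labels. Let $\widehat\gamma$ minimize $|\widehat\Psi|$ over the cube $\mathcal G=\{\gamma:\|\gamma\|_\infty\le2K\}$, with $K$ as below. Dropping its first coordinate gives $\widehat\beta$.

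## 3 Asymptotic Results

The Hölder norm $\|f\|_{C^s}$ is the sum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the seminorm $[f]_s$. This seminorm is the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last of these derivatives. Fix $s>\nu+1$ and $K\ge1$, and put $r=s-\nu>1$. Let $\mathcal P$ be the class of laws that follow Section 2.1 and satisfy the following conditions.

- **(C1)** Almost surely, $\|\lambda_j\|_{C^s[0,1]}\le K$ for all $j$.
- **(C2)** Almost surely, $g_a'\le-1/K$ on $I_a$, and $g_a$ has a zero in $I_a$ at distance at least $1/K$ from its endpoints.
- **(C3)** $C$ is independent of $(U,\Lambda,T)$, and $\pi=\mathrm{pr}(C=1)\ge1/K$.
- **(C4)** $|U|$, $|\beta|$ and $|\log\alpha(1)|$ are at most $K$, and the eigenvalues of $\mathrm{cov}(Z)$ are at least $1/K$.

Condition C2 makes each feature unique and nondegenerate. It corresponds to the local unimodality assumption of Liang et al. (2021), who also assume an atom of $C$ at the end of the study. No rank or eigenvalue condition is placed on $\Lambda$.

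Throughout, $K$ exceeds a constant determined by $s$, the windows and the dimensions. Constants implied by $\lesssim$ and $\asymp$ depend only on these quantities and $K$.

For $M>\tau^{r-1}$ put $L=1+\log(M/\tau^{r-1})$. Define

$$\varepsilon(M,\tau)=\begin{cases}(M\tau)^{-r/(2s+1)},&M\le\tau^{r-1},\\[3pt] \tau^{-r^2/(2s+1)}\,L^{-r(s+\nu+1)/(2s+1)},&M>\tau^{r-1},\ L\le\tau,\\[3pt] \left\{\dfrac{1+\log(L/\tau)}{L}\right\}^{r},&M>\tau^{r-1},\ L>\tau.\end{cases}\tag{2}$$

Let $\|\psi\|$ be the largest supremum norm among the partial derivatives of $\psi$ of order at most $p+\lceil r\rceil+1$.

**Theorem 1.** *For all $M\ge1$ and $\tau\ge1$ there is a statistic $\widehat S_M(\psi)$, linear in $\psi$ and computed from half of one complete record, with the following property. For every $\Lambda$ satisfying C1 and C2,*

$$\big|E\{\widehat S_M(\psi)\mid\Lambda\}-\psi(W)\big|\lesssim\varepsilon(M,\tau)\|\psi\|,\qquad E\big[\{\widehat S_M(\psi)-\psi(W)\}^2\mid\Lambda\big]\lesssim M\varepsilon(M,\tau)^2\|\psi\|^2.$$

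The next result shows that $\varepsilon$ cannot be replaced by anything of smaller order.

**Corollary 1.** *If $\nu_a=\nu$, the minimax root mean squared error over $\mathcal P$ for estimating $E(W_a)$ from $M$ complete unlabeled records has order $M^{-1/2}+\varepsilon(M,\tau)$.*

Our main result gives the minimax rate for $\beta$.

**Theorem 2.** *Let $p\ge2$. For all $n\ge1$, $N\ge0$ and $\tau\ge1$,*

$$\inf_{\widetilde\beta}\ \sup_{\mathcal P}\ \big(E|\widetilde\beta-\beta|^2\big)^{1/2}\asymp n^{-1/2}+\varepsilon(n+N,\tau),$$

*and $\widehat\beta$ attains this rate. For $p=1$, the upper bound holds in all three phases of (2), and the lower bound holds in the first two.*

The lower bound $\varepsilon(n+N,\tau)$ holds even if all $n+N$ event times are observed. It also holds if the analyst is given a space of bounded dimension that contains every patient's intensities. An exactly known low-rank FPCA space would therefore not improve the worst case.

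When $\varepsilon$ is of smaller order than $n^{-1/2}$ and $\tau$ grows, feature error disappears from the limit distribution.

**Theorem 3.** *Fix a law of $(U,\Lambda,T,C)$ in $\mathcal P$. Suppose that $n\to\infty$, $\tau\to\infty$ and $\varepsilon(n+N,\tau)=o(n^{-1/2})$. With $\mathcal I=\pi E\{\sigma'(\gamma_0^\top Z^+)Z^+Z^{+\top}\}$,*

$$n^{1/2}(\widehat\gamma-\gamma_0)=\mathcal I^{-1}n^{-1/2}\sum_{i=1}^nF_iZ_i^+\{\Delta_i-\sigma(\gamma_0^\top Z_i^+)\}+o_p(1),$$

*which converges in distribution to $\mathrm{Normal}(0,\mathcal I^{-1})$.*

This is the expansion of the logistic maximum likelihood estimator computed from the true features of the fully followed labeled patients.

## 4 Example

Let $\tau=n^x$ and $n+N=n^y$, with $x\ge0$ and $y\ge1$. Substitution in (2) shows that the rate in Theorem 2 is $n^{-1/2}$ if and only if

$$x+y\ge\frac{2s+1}{2r}\qquad\text{and}\qquad x\ge\frac{2s+1}{2r^2}.\tag{3}$$

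The first condition concerns the total number of encounters. The second concerns encounters per patient, and increasing $y$ does not relax it. Table 1 gives some cases.

| Feature | $s$ | Each feature recovered to $n^{-1/2}$ | Root-$n$ for $\beta$, $N=0$ | Root-$n$ for $\beta$, best $y$ | Smallest such $y$ |
|---|---|---|---|---|---|
| Peak | 3 | 7/4 | 7/8 | 7/8 | 1 |
| Peak | 6 | 13/10 | 3/10 | 13/50 | 26/25 |
| Change point | 5 | 11/6 | 5/6 | 11/18 | 11/9 |
| Change point | 7 | 3/2 | 1/2 | 3/10 | 6/5 |

*Table 1. Columns 3 to 5 give the smallest $x$ for which $\tau=n^x$ meets each goal.*

By (3), unlabeled patients lower the required $x$ exactly when $s>4$ for peaks and $s>11/3$ for change points. The full benefit is reached once $y\ge(2s+1)(r-1)/(2r^2)$. Whatever the smoothness, this threshold is at most $25/24$ for peaks and $49/40$ for change points. For bounded $\tau$, the root-$n$ rate is attainable if and only if $\log(n+N)\gtrsim n^{1/(2r)}\log n$.

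## 5 Discussion

Theorem 2 separates the roles of the three resources. Labels control the term $n^{-1/2}$. Patients, labeled or not, reduce feature error at a polynomial rate until there are about $\tau^{r-1}$ of them. After that, only denser records give polynomial gains. These conclusions concern the effects of the true features. They do not imply that a working model fitted to estimated features annotates poorly.

Our estimator is designed to settle the rate, and we have not studied it numerically. It takes $s$, $K$, the windows and the order of $\tau$ as known. It also uses only fully followed patients and their final status, so we do not claim that the variance in Theorem 3 is the semiparametric bound for the full PO model. Adaptation to $s$, full efficiency, and the exact third-phase rate for $\beta$ with a single feature remain open.

## Appendices

Appendix A constructs $\widehat S_M$ and proves Theorem 1. Appendix B proves the upper bounds and Theorem 3. Appendix C proves the lower bounds. We write $\varepsilon=\varepsilon(M,\tau)$. The positive constants $c$ and $c'$ may change from line to line.

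## Appendix A. Construction of the Corrected Features

In this appendix $\Lambda$ is fixed, and by linearity we take $\|\psi\|\le1$. We drop the index $a$ when one feature is considered. For the analysis only, extend each $\lambda_j$ to $\mathbb R$ with $C^s$ norm $O(1)$, so that $\|g\|_{C^r(\mathbb R)}\lesssim1$. Put $m_0=\lceil r\rceil-1\ge1$. For a random variable, $\|\cdot\|_e$ denotes the $L_e$ norm.

### A1. Some Definitions on Scales and Kernels

Fix $H_0\le1/2$ such that every window is at distance at least $4H_0$ from $\{0,1\}$. For $k\ge1$ let

$$H_k=H_0\min(1,k/\tau)^{1/(2s+1)},\qquad h_k=H_k^r/k,\qquad\delta=h_1.$$

Then $\delta/k\le h_k\le\delta$ and $\delta\gtrsim\tau^{-1/2}$. When $M>\tau^{r-1}$, definition (2) gives

$$\varepsilon\asymp h_{k_*}^r,\qquad k_*=\frac{L}{1+\log_+(L/\tau)}.\tag{A.1}$$

Let $G$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $G_b=b^{-1}G(\cdot/b)$ and $g_b=g*G_b$. From a piece $\mathcal N'$ with intensity $\tau'\lambda_{j(a)}$, define

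$$\widehat g_b^{(j)}(t)=\frac1{\tau'}\int G_b^{(\nu_a+j)}(t-u)\,\mathcal N'(du).$$

For $b\le H_0$, $0\le j\le m_0$ and $t$ within $H_0$ of the window,

$$E\widehat g_b^{(j)}(t)=g_b^{(j)}(t),\qquad|g_b^{(j)}(t)-g^{(j)}(t)|\lesssim b^{r-j},\qquad\mathrm{var}\,\widehat g_b^{(j)}(t)\lesssim\frac1{\tau'b^{2\nu+2j+1}}.\tag{A.2}$$

We use Bernstein's inequality for Poisson integrals (Reynaud-Bouret, 2003). An integral with variance $v$ and integrand bounded by $B$ deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2v+2Bx/3)\}$. Here both $v$ and $B$ are $O\{1/(\tau'b^{2\nu+2j+1})\}$.

For $j\le1$, let $\widetilde g_b^{(j)}$ be $\widehat g_b^{(j)}$ clipped to $[-K,K]$. Its error is at most $2K$, so for all $x>0$,

$$\mathrm{pr}\{|\widetilde g_b^{(j)}(t)-g^{(j)}(t)|>c'b^{r-j}+x\}\le2\exp(-c\tau'b^{2\nu+2j+1}x^2).\tag{A.3}$$

Finally, let $\phi$ be a real, even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put $\phi_h=h^{-1}\phi(\cdot/h)$ and $\Phi(x)=\int_{-\infty}^x\phi$. Fourier inversion gives $\sup_{m\ge0}\|\Phi^{(m)}\|_\infty<\infty$. All moments of $\phi$ of positive order vanish, so

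$$\|f*\phi_h-f\|_\infty\lesssim[f]_r\,h^r.\tag{A.4}$$

### A2. Band-limited Functions of a Point Value

**Lemma A1.** *Let $k\ge1$ be an integer and let $t$ lie in the window. Suppose that $\|f^{(m)}\|_\infty\le Bh_k^{-m}$ for all $m\ge0$. From a piece with $\tau'\asymp\tau$ one can compute a statistic $\mathcal T_k[f](t)$ such that*

$$|E\mathcal T_k[f](t)-f\{g(t)\}|\lesssim Be^{-k},\qquad\|\mathcal T_k[f](t)\|_2\lesssim B(2+k/\tau)^{c_1k},$$

*for a constant $c_1$.*

*Proof.* Use half of the piece to compute the pilot $\widetilde g=\widetilde g_{H_k}(t)$, and put $\xi=|\widetilde g-g(t)|/H_k^r$. Then

$$\mathrm{pr}(\xi>c'+x)\le2e^{-ckx^2}.$$

For $k\le\tau$ this follows from (A.3), since $\tau H_k^{2s+1}\asymp k$. For $k>\tau$ it holds because $\xi$ is bounded. Hence $Ee^{ck\xi}\le e^{O(k)}$ for every fixed $c$.

Let $b_\ell=2^{1-\ell}H_k$. Put $d_1=g_{b_1}(t)-\widetilde g$ and $d_\ell=g_{b_\ell}(t)-g_{b_{\ell-1}}(t)$ for $\ell\ge2$. Since $r>1$,

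$$g(t)=\widetilde g+\sum_{\ell\ge1}d_\ell,\qquad\sum_{\ell\ge1}2^\ell|d_\ell|\lesssim(1+\xi)kh_k.$$

Split the other half into $J=c_2k$ equal pieces, where $c_2$ is an integer. Let $\widehat d_{\ell,i}$ be the conditionally unbiased estimator of $d_\ell$ that (A.2) provides from piece $i$. Define

$$\mathcal T_k[f](t)=\sum_{m=0}^J\frac{f^{(m)}(\widetilde g)}{m!}\sum_{\ell_1+\dots+\ell_m\le J}\ \prod_{i=1}^m\widehat d_{\ell_i,i}.$$

The Taylor series of $f$ about $\widetilde g$ converges to $f\{g(t)\}$, and its expansion in the $d_\ell$ converges absolutely. Every omitted term has $\sum_i\ell_i>J$. The conditional bias is therefore at most

$$B2^{-J}\exp\Big(h_k^{-1}\sum_\ell2^\ell|d_\ell|\Big)\le B2^{-J}e^{ck(1+\xi)}.$$

Neither $c$ nor the law of $\xi$ depends on $c_2$. Taking expectations and choosing $c_2$ large proves the first claim.

Put $\kappa=\max(1,k/\tau)^{1/2}$. By (A.2), the conditional $L_2$ norm of $\widehat d_{\ell,i}$ is at most

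$$|d_\ell|+c(J/\tau)^{1/2}b_\ell^{-\nu-1/2}\lesssim(1+\xi)\,kh_k\,\kappa\,2^{\ell(\nu+1/2)}.$$

For each $m\le J$ there are at most $2^J$ retained index tuples. By independence and Minkowski's inequality, the conditional $L_2$ norm of the statistic is at most $B(2^{\nu+3/2}\kappa)^Je^{ck(1+\xi)}$. Integrating its square over the pilot proves the second claim. ∎

### A3. Proof of Theorem 1 for Large Cohorts

Suppose that $M\ge(e\tau)^{c_0}$, where $c_0\ge4r$ is chosen below. Multiply $\psi$ by a fixed smooth cutoff so that it vanishes unless each coordinate lies in its window at distance at least $1/(2K)$ from the endpoints. By C2, this can be done without changing $\psi(W)$. Using an independent piece for each feature, define

$$\widehat S_M(\psi)=\int_{I_1\times\dots\times I_p}\partial_1\cdots\partial_p\psi(t)\prod_{a=1}^p\mathcal T_{k,a}[\Phi(\cdot/h_k)](t_a)\,dt.$$

Integration by parts and the substitutions $u_a=g_a(t_a)$ give

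$$\int\partial_1\cdots\partial_p\psi(t)\prod_a\Phi\{g_a(t_a)/h_k\}\,dt=\int\psi\{g_1^{-1}(u_1),\dots,g_p^{-1}(u_p)\}\prod_a\phi_{h_k}(u_a)\,du.$$

By C1, C2 and the cutoff, the composite function on the right, extended by zero, has bounded $C^r$ norm in each coordinate. Applying (A.4) one coordinate at a time shows that the integral is $\psi(W)+O(h_k^r)$. Lemma A1 now yields

$$|E\widehat S_M(\psi)-\psi(W)|\lesssim h_k^r+e^{-k},\qquad\|\widehat S_M(\psi)\|_2\lesssim(2+k/\tau)^{pc_1k}.$$

Take $k=\lceil c_3k_*\rceil$ with $c_3\le1$. Then $k\log(2+k/\tau)\le2c_3L+2(1+\log L)$. For small $c_3$ we obtain $\|\widehat S_M(\psi)\|_2\lesssim e^{L/4}\lesssim M^{1/4}$.

Next, we have $L\ge(c_0-r+1)\log(e\tau)$, $k_*\ge\min\{L,(L\tau)^{1/2}/2\}$ and $\tau\ge\log(e\tau)$. We may therefore fix $c_0$ so large that $k\ge r\log(e\tau)$. Then

$$e^{-k}\lesssim\tau^{-r/2}k^{-r}\lesssim h_k^r\asymp\varepsilon,$$

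which proves the bias bound. Since $\tau\le M^{1/(4r)}$, we also have $\varepsilon\gtrsim\tau^{-r/2}L^{-r}\gtrsim M^{-1/4}$. Thus $M^{1/4}\lesssim M^{1/2}\varepsilon$, which proves the second bound. ∎

### A4. Proof of Theorem 1 for the Remaining Cohorts

Suppose that $M<(e\tau)^{c_0}$. If $\tau$ is bounded, then so is $M$, and $\widehat S_M=0$ suffices because $\varepsilon\asymp1$. We may thus assume that $\tau$ exceeds a large constant.

Write $Y=O_*(y)$ if $\|Y\|_e\lesssim y$ for every fixed finite $e$, with a constant that may depend on $e$. By Hölder's inequality, such bounds multiply. We split the half record into a bounded number of equal pieces.

Put $H=H_1$ and $\varrho=H^{r-1}=\delta/H$. Define an integer $J\ge0$ and a bandwidth $h$ by

$$2^J\le\min(M,\tau^{r-1})^{1/(2s+1)}<2^{J+1},\qquad h=2^{-J}H.$$

Then $\delta\le h\le H$ and $\delta\le\varrho\le2^{-J}$. If $M\le\tau^{r-1}$, then $h^r\asymp\varepsilon$. Otherwise $h\asymp\delta$.

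**Pilots.** From one piece, compute

$$\theta=\min I+\mathrm{Leb}\{t\in I:\widetilde g_H(t)>0\}.$$

By C2,

$$|\theta-W|\le\int_I1\{|\widetilde g_H(t)-g(t)|\ge|t-W|/K\}\,dt.$$

By (A.3), $\widetilde g_H(t)-g(t)=O_*(\delta)$ uniformly in $t$. Markov's inequality of order $2e$ bounds the $L_e$ norm of the integrand by a constant multiple of $\min\{1,\delta^2/(t-W)^2\}$. Minkowski's inequality then gives $\theta-W=O_*(\delta)$.

From a second piece, compute $\widetilde g_H'(\theta)$, and let $D$ be its projection onto $[-K,-1/K]$. By (A.3), $D-g'(\theta)=O_*(\varrho)$. Below, "conditional" means given the pilots $(\theta_a,D_a)$ of all features.

**Expansion of the zero.** Define

$$A_j=g_h^{(j)}(\theta),\qquad P(x)=\sum_{j=0}^{m_0}A_jx^j/j!,\qquad R(x)=g(\theta+x)-P(x).$$

Taylor's theorem and (A.2) give, for all real $x$,

$$|R^{(j)}(x)|\lesssim(h+|x|)^{r-j}\quad(0\le j\le m_0),\qquad[R]_r\lesssim1.\tag{A.5}$$

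Let $\Gamma(x)=x-P(x)/D$, $x_0=0$ and $x_{i+1}=\Gamma(x_i)$. The true increment $x^*=W-\theta$ satisfies $x^*=\Gamma(x^*)-R(x^*)/D$.

We have $A_0=O_*(\delta)$, $A_1-D=O_*(\varrho)$ and $A_j=O(1)$ for all $j$. Hence, for each fixed $i$, $x_i=O_*(\delta)$, and the supremum of $|\Gamma'|$ between $x_i$ and $x^*$ is $O_*(\varrho)$. Thus

$$x^*-x_{i+1}=O_*(\varrho)(x^*-x_i)-R(x^*)/D,\qquad R(x^*)=O_*(h^r).\tag{A.6}$$

By induction, $x^*-x_i=O_*(\delta\varrho^i+h^r)$. Since $\delta\varrho^r=\delta^r\le h^r$, the iterate $x^\sharp=x_{\lceil r\rceil+1}$ satisfies

$$x^*-x^\sharp=-R(x^*)/D+O_*(\varrho h^r).$$

Let $\Pi$ be the Taylor polynomial of $\psi$ of degree $\lceil r\rceil$ about the vector $\theta$, evaluated at the increment vector $x^\sharp$. Then

$$\psi(W)=\Pi-\sum_a\partial_a\psi(\theta)\,R_a(x_a^*)/D_a+O_*(\varrho h^r).\tag{A.7}$$

**Estimation of the polynomial.** Put $u_1=A_1-D$, and $u_j=\delta^{j-1}A_j$ for $j\ne1$. Then

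$$\Gamma(\delta z)/\delta=-D^{-1}\sum_{j=0}^{m_0}u_jz^j/j!.$$

Consequently

$$\Pi=\psi(\theta)-\sum_a\partial_a\psi(\theta)A_{a,0}/D_a+\delta\,\Pi_1,$$

where $\Pi_1$ is a sum of boundedly many monomials of bounded degree in $\delta$ and the $u_{a,j}$. Their coefficients are bounded, known given the pilots, and linear in $\psi$. Each monomial contains a factor $\delta$ or a factor $u_{a,j}$ with $j\ge1$.

Write $u_j=\sum_{\ell=0}^Ju_{j,\ell}$. Here $u_{j,0}$ is $u_j$ with $H$ in place of $h$, and for $\ell\ge1$,

$$u_{j,\ell}=\delta^{j-1}\{g^{(j)}_{2^{-\ell}H}(\theta)-g^{(j)}_{2^{1-\ell}H}(\theta)\}.$$

By (A.2), $|u_{j,\ell}|\lesssim(2^\ell\varrho)^j2^{-\ell r}$ for $\ell\ge1$. For every $\ell\ge0$, a fresh piece gives a conditionally unbiased estimator $\widehat u_{j,\ell}$ with standard deviation $O\{(2^\ell\varrho)^j2^{\ell(\nu+1/2)}\}$.

Set $\mu_{0,\ell}=2^{-\ell r}$, and $\mu_{j,\ell}=2^{\ell-J}2^{-\ell r}$ for $j\ge1$. We have $2^\ell\varrho\le2^{\ell-J}\le1$. At level zero, $u_{0,0}=O_*(1)$ and $u_{j,0}=O_*(\varrho)$ for $j\ge1$. Hence there is a function $\Xi=O_*(1)$ of the pilots such that

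$$|u_{j,\ell}|\le\Xi\mu_{j,\ell},\qquad\{E(\widehat u_{j,\ell}^{\,2}\mid\text{pilots})\}^{1/2}\le\Xi\mu_{j,\ell}2^{\ell(s+1/2)}.$$

Moreover,

$$\sum_{\ell=0}^J2^{\ell(r-1/2)}\mu_{0,\ell}\lesssim1,\qquad\sum_{\ell=0}^J2^{\ell(r-1/2)}\mu_{j,\ell}\lesssim2^{-J/2}\ \ (j\ge1),\qquad\delta\le2^{-J/2}.\tag{A.8}$$

Fix an integer $k\ge0$. Expand each monomial of $\Pi_1$ into products of the $u_{j,\ell}$, and keep the products whose levels sum to at most $J+k$. Estimate each retained product with a different fresh piece for each factor. Estimate $A_0$ in the linear term by $\widehat g_h(\theta)$. Call the resulting estimator $\widehat\Pi$.

By (A.8), for each monomial the products of the $\mu_{j,\ell}$ and any factors $\delta$, weighted by $2^{(r-1/2)\sum\ell}$, sum to $O(2^{-J/2})$. The discarded terms therefore contribute

$$O_*\{\delta\,2^{-J/2}\,2^{-(J+k)(r-1/2)}\}$$

to $\Pi$. Since $s+1/2=(r-1/2)+(\nu+1)$, the estimated retained terms have conditional $L_2$ norm

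$$O_*\{\delta\,2^{-J/2}\,2^{(J+k)(\nu+1)}\}.$$

The estimated linear term has $L_2$ norm $O\{\delta2^{J(\nu+1/2)}\}$, and $\psi(\theta)-\psi(W)=O_*(\delta)$. Using $h^r=\delta2^{-Jr}$, we conclude that

$$|E(\widehat\Pi-\Pi)|\lesssim h^r2^{-k/2},\qquad\|\widehat\Pi-\psi(W)\|_2\lesssim h^r2^{J(s+1/2)}2^{k(\nu+1)}.\tag{A.9}$$

If $M\le\tau^{r-1}$, take $k=0$ and $\widehat S_M(\psi)=\widehat\Pi$. Since $2^{J(s+1/2)}\le M^{1/2}$, both claims of Theorem 1 follow from (A.6), (A.7) and (A.9).

**Estimation of the remainder.** Now let $M>\tau^{r-1}$, so that $h\asymp\delta$ and $L\lesssim\log\tau$. Take $k=\lceil c_4L\rceil$ with $c_4\le1$. Because $\tau$ is large, we have $L\le\tau$, $k\le\tau$, $2k\delta\le H_0$ and $\varrho\lesssim k^{-r}$. By (A.1),

$$\varepsilon\asymp h_k^r\ge\delta^rk^{-r}.$$

Put $y=-g(\theta)/D$. Then $y=x_1+O(\delta^r)$ and $\delta^r\le\delta\varrho$, so $x^*-y=O_*(\delta\varrho)$ and $y=O_*(\delta)$. By (A.5), $R(x^*)-R(y)=O_*(\varrho\delta^r)$.

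Let $b=k\delta$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $R^\circ(x)=R(x)\chi(x/b)$. By (A.5), the function $z\mapsto b^{-r}R(bz)$ has bounded $C^r$ norm on $[-3,3]$. Hence $[R^\circ]_r\lesssim1$ and $\|R^\circ\|_\infty\lesssim b^r$. Also

$$E|R(y)-R^\circ(y)|\lesssim E\{|y|^r1(|y|>b)\}\le b^{-r}E|y|^{2r}\lesssim\delta^rk^{-r}.$$

Let $h'=Kh_k$ and $f_x(z)=\phi\{(-z/D-x)/h'\}$. The preceding bounds and (A.4) give

$$E\Big|R(x^*)-\frac1{h'}\int R(x)\chi(x/b)f_x\{g(\theta)\}\,dx\Big|\lesssim\varepsilon.\tag{A.10}$$

Since $|D|h'\ge h_k$, Lemma A1 applies conditionally to $f_x$ with $B=O(1)$. On a fresh piece, estimate $R(x)$ by

$$\widehat R(x)=\widehat g_{e^{-k}\delta}(\theta+x)-\sum_{j=0}^{m_0}\widehat g_h^{(j)}(\theta)x^j/j!.$$

For $|x|\le2b$, (A.2) shows that its conditional bias is $O(\delta^re^{-k})$. Its conditional $L_2$ norm is at most a constant multiple of

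$$e^{ck}\tau^{-1/2}\delta^{-\nu-1/2}\asymp e^{ck}\delta^r\tau^{(r-1)/2}.$$

With another fresh piece for $\mathcal T_k$, define

$$\widehat R^*=\frac1{h'}\int\widehat R(x)\chi(x/b)\,\mathcal T_k[f_x](\theta)\,dx,\qquad\widehat S_M(\psi)=\widehat\Pi-\sum_a\partial_a\psi(\theta)\,\widehat R_a^*/D_a.$$

We have $b/h'\le k^2$. The conditional bias of $\widehat R^*$ for the integral in (A.10) is therefore $O(k^2b^re^{-k})=O(\delta^rk^{-r})$. Together with (A.7), (A.9) and (A.10), this shows that $\widehat S_M(\psi)$ has bias $O(\varepsilon)$. The $L_2$ bounds give

$$\|\widehat S_M(\psi)-\psi(W)\|_2\lesssim e^{ck}\delta^r\tau^{(r-1)/2}\asymp M^{1/2}\delta^re^{ck-L/2},$$

where $c$ does not depend on $c_4$. For small $c_4$, the right side is $O(M^{1/2}\delta^re^{-L/4})=O(M^{1/2}\varepsilon)$. ∎

## Appendix B. Upper Bounds and Limit Distribution

### B1. Proof of the Upper Bound in Corollary 1

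Average $\widehat S_M(w\mapsto w_a)$ over the $M$ records. By Theorem 1, the bias is $O(\varepsilon)$ and the variance is $O(M^{-1}+\varepsilon^2)$. ∎

### B2. Proof of the Upper Bound in Theorem 2

First we show that $\sup_{\tau\ge1}\varepsilon(M_0,\tau)\to0$ as $M_0\to\infty$. If $\tau^{r-1}\ge M_0^{1/2}$, this follows from

$$\varepsilon(M_0,\tau)\le M_0^{-r/(2s+1)}+\tau^{-r^2/(2s+1)}.$$

Otherwise $L\ge(\log M_0)/2$, and (A.1) gives $\varepsilon(M_0,\tau)\lesssim\{(1+\log L)/L\}^r$.

Let $V^\circ=E(V\mid U,\Lambda,F=1)$ and

$$\Psi(\gamma)=\pi E\big[V^\circ\{\sigma(\gamma_0^\top Z^+)-\sigma(\gamma^\top Z^+)\}\big].$$

By Theorem 1, $|V^\circ-Z^+|\lesssim\varepsilon(M_0,\tau)$. By C4, the eigenvalues of $E(Z^+Z^{+\top})$ are bounded below, as is $\sigma'$ on the relevant range. Hence, for $\gamma\in\mathcal G$,

$$(\gamma_0-\gamma)^\top\Psi(\gamma)\ge\pi\{c-c'\varepsilon(M_0,\tau)\}|\gamma-\gamma_0|^2.$$

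Fix $M_0$ so large that $|\Psi(\gamma)|\gtrsim|\gamma-\gamma_0|$ for all $\tau\ge1$. By Theorem 1, $V$ then has bounded conditional second moment.

Given $(U,\Lambda)$ and $F=1$, the variables $\Delta$, $V$ and $\widehat\sigma$ are independent. The two terms of (1) that involve $\bar V$ cancel in expectation. Theorem 1 therefore gives

$$|E\widehat\Psi(\gamma)-\Psi(\gamma)|\lesssim\varepsilon,\qquad E|\widehat\Psi(\gamma)-E\widehat\Psi(\gamma)|^2\lesssim n^{-1}+M^{-1}(1+M\varepsilon^2).$$

The statistic $\widehat S_M(\psi)$ is a finite linear combination, or an integral, of derivatives of $\psi$. It thus commutes with differentiation in $\gamma$, and the same bounds hold for each $\gamma$-derivative of fixed order.

On a cube, Sobolev's inequality bounds the squared supremum of a function by a constant times the sum of the integrated squares of its derivatives, up to an order equal to the dimension. Consequently

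$$E\sup_{\mathcal G}\big\{|\widehat\Psi-\Psi|^2+|\nabla\widehat\Psi-\nabla\Psi|^2\big\}\lesssim n^{-1}+\varepsilon^2.\tag{B.1}$$

Since $\Psi(\gamma_0)=0$ and $|\widehat\Psi(\widehat\gamma)|\le|\widehat\Psi(\gamma_0)|$,

$$|\widehat\gamma-\gamma_0|\lesssim|\Psi(\widehat\gamma)|\le2\sup_{\mathcal G}|\widehat\Psi-\Psi|.$$

The upper bound follows from (B.1). ∎

### B3. Proof of Theorem 3

As $\tau\to\infty$, Theorem 1 gives

$$v_\tau:=E(F|V-Z^+|^2)\lesssim M_0\,\varepsilon(M_0,\tau)^2\to0.$$

Since $Z^+$ is bounded and $\sigma$ is bounded and Lipschitz,

$$|V|\,|\sigma(\gamma_0^\top\bar V)-\sigma(\gamma_0^\top Z^+)|\lesssim|V-Z^+|.$$

It follows that

$$\widehat\Psi(\gamma_0)-\frac1n\sum_{i=1}^nF_iZ_i^+\{\Delta_i-\sigma(\gamma_0^\top Z_i^+)\}$$

has mean $O(\varepsilon)$ and variance $O(v_\tau/n+\varepsilon^2)$. It is therefore $o_p(n^{-1/2})$.

By (B.1) and the convergence of $V^\circ$ to $Z^+$, the Jacobian $\nabla\widehat\Psi$ converges in probability to $-\mathcal I$, uniformly on shrinking neighborhoods of $\gamma_0$. With probability tending to one, $\widehat\gamma$ is thus an interior minimizer of $|\widehat\Psi|^2$ at which the Jacobian is invertible, so that $\widehat\Psi(\widehat\gamma)=0$. A first-order expansion about $\gamma_0$ and the central limit theorem complete the proof. ∎

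## Appendix C. Lower Bounds

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the data have $\chi^2$ divergence at most one, then the minimax root mean squared error is at least a universal constant times the distance between their parameter values.

### C1. Two Least Favorable Laws

Number the features so that $\nu_1=\nu$. Choose interior points $w_a^0<w_a^1$ of each $I_a$, and put $d_0=w_1^1-w_1^0$. Decrease $H_0$ so that these points are at distance at least $2H_0$ from the endpoints of their windows. This changes $h_k$ only by a constant factor.

For each $\zeta\in\{0,1\}^p$, fix a vector $\lambda^\zeta$ of smooth functions, each at least one, for which $g_a(t)=w_a^{\zeta_a}-t$ on $I_a$. Such functions exist because windows of the same code are disjoint and adding a constant leaves $g_a$ unchanged. Let $\zeta$ be uniform on $\{0,1\}^p$. Let $U$ have independent Rademacher coordinates, independent of $\zeta$, and let $C=1$.

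For small constants $c_5$ and $c_6$, choose the scales as follows.

- In the first phase of (2), take $k=0$, $H=H_0$ and $h=c_5H_0(M\tau)^{-1/(2s+1)}$.
- In the other two phases, take $k=\lceil2k_*\rceil$, $H=H_k$ and $h=c_5H^r/k$.

In each case put $\eta=c_6h^r$, so that $\eta\asymp\varepsilon$. Let $\iota=1$ in the third phase and $\iota=0$ otherwise. If $\iota=1$, then $k\ge2\tau$ and $H=H_0$.

Let $B_a$ be smooth and supported in $(-1/2,1/2)$, with $B_a^{(\nu_a)}=1$ on $[-1/4,1/4]$. We define two perturbations of the intensity vector. The coarse perturbation $b$ adds

$$H^\nu B_1\{(t-w_1^1)/H\}$$

to code $j(1)$. When $\iota=1$, it also adds $-H^{\nu_2}B_2\{(t-w_2^{\zeta_2})/H\}$ to code $j(2)$. This is the only use of the assumption $p\ge2$. The fine perturbation $v$ adds to code $j(1)$ the function

$$\eta\sum_{j=0}^k(-1)^j(d_0+jh)\,h^\nu B_1\{(t-w_1^1-jh)/h\}.$$

Define two laws $P_+$ and $P_-$ as follows. If $\zeta_1=0$, set $j=0$ and $\Lambda=\lambda^\zeta$. If $\zeta_1=1$, draw $j\sim\mathrm{Binomial}(k,1/2)$ and set

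$$\Lambda=\lambda^\zeta+jh\,b\pm(-1)^jv.$$

By scaling, $\|jh\,b\|_{C^s}\lesssim c_5$. The bumps in $v$ have disjoint supports, so $\|v\|_{C^s}\lesssim c_6$. For small $c_5$ and $c_6$, every intensity is at least $1/2$, and $g_a'\le-1/2$ on $I_a$.

When $\zeta_1=1$ and $|t-w_1^1-jh|\le h/4$,

$$g_1(t)=w_1^1-t+jh\pm\eta(d_0+jh).$$

The zero of this expression lies in that interval, because $\eta(d_0+jh)\le h/4$. Hence, for either value of $\zeta_1$,

$$W_1-w_1^0=(1\pm\eta)(\zeta_1d_0+jh),\qquad W_2=w_2^{\zeta_2}-\iota jh.\tag{C.1}$$

The other features equal $w_a^{\zeta_a}$.

Under $P_\pm$, give $W_1$ the coefficient $\beta_1^\pm=1/(1\pm\eta)$. Give $W_2$, if present, the coefficient one, and set all other coefficients to zero. Take $\alpha(t)=t\exp(-\beta_1^\pm w_1^0)$. By (C.1), the odds of $T\le t$ given $(\zeta,j)$ are

$$t\exp\{\mu_\zeta+(1-\iota)jh\},$$

where $\mu_\zeta$ is the same under both laws.

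The vector $W$ is within $O(c_5+c_6)$ of $(w_a^{\zeta_a})_{a\le p}$, so $\mathrm{cov}(Z)$ is bounded below. Both laws therefore belong to $\mathcal P$ for large $K$, and $|\beta_1^+-\beta_1^-|\ge2\eta$. Under both laws, $\Lambda$ lies in the same space of dimension at most $2^p+3$.

### C2. The Divergence Between the Two Laws

**Lemma A2.** *For sufficiently small $c_5$ and $c_6$, the laws of $(\zeta,U,T,\mathcal N)$ for one patient satisfy $\chi^2(P_+,P_-)\lesssim c_6^2/M$.*

*Proof.* The law of $(\zeta,U)$ is common to $P_+$ and $P_-$, and the two laws agree given $\zeta_1=0$. We may thus condition on a value of $(\zeta,U)$ with $\zeta_1=1$. Integrals below include summation over codes.

Put $\omega^2=\tau\int v^2$, so that $\omega^2\lesssim c_6^2\tau(k+1)h^{2s+1}$. For $k\ge1$ we have $h^{2s+1}\le(k/\tau)^rk^{-2s-1}$. Hence

$$\omega^2\lesssim c_6^2/M\quad(k=0),\qquad\omega^2\lesssim c_6^2\tau^{1-r}\quad(k\ge1).\tag{C.2}$$

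In particular, we may assume that $\omega\le1$.

Let $Q$ be the law of $(T,\mathcal N)$ under $P_-$ given $j=0$. Under $Q$, the record is independent of $T$ and has intensity $\tau\lambda_*$, where $\lambda_*=\lambda^\zeta-v\ge1/2$. Let $p_\pm=dP_\pm/dQ$. Since $p_-\ge2^{-k}$,

$$\chi^2(P_+,P_-)\le2^k\|p_+-p_-\|_{L_2(Q)}^2.\tag{C.3}$$

For complex $x$ and $y$, define

$$\mathcal L(x,y)=\exp\Big\{-\tau\int(xb+yv)\Big\}\prod_{t\in\mathcal N}\Big\{1+\frac{xb(t)+yv(t)}{\lambda_*(t)}\Big\}.$$

This extends the Poisson likelihood ratio to an entire $L_2(Q)$-valued function. The Poisson generating functional gives

$$\|\mathcal L(x,y)\|_{L_2(Q)}^2=\exp\Big(\tau\int|xb+yv|^2/\lambda_*\Big).\tag{C.4}$$

If $k=0$, then $P_-=Q$ and $p_+=\mathcal L(0,2)$. The divergence is then at most $e^{8\omega^2}-1\lesssim\omega^2$, and (C.2) proves the claim. Assume from now on that $k\ge1$.

Shifting the log odds of $T$ by $x$ has likelihood ratio

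$$\rho(x)=\frac{e^x}{\{1+\sigma(\mu_\zeta+\log T)(e^x-1)\}^2}.$$

It is analytic and uniformly bounded on $|x|\le1/2$, where $|e^x-1|<2/3$. Put

$$\mathcal D(x)=\rho\{(1-\iota)x\}\{\mathcal L(x,2)-\mathcal L(x,0)\}.$$

The alternating signs in the construction turn the difference of the densities into a finite difference of order $k$:

$$p_+-p_-=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\mathcal D(jh).\tag{C.5}$$

Let $\kappa=1$ if $\iota=0$ and $\kappa=(k/\tau)^{1/2}$ if $\iota=1$. Put $x_0=\kappa H^r$. In both cases $\tau x_0^2\int b^2\lesssim k$, and $x_0\le1/2$ when $\iota=0$. By (C.4), $\|\mathcal L(x,y)\|_{L_2(Q)}\lesssim e^{ck}$ for $|x|\le x_0$ and $|y|\le4/\omega$. The Schwarz lemma in $y$ then gives

$$\sup_{|x|\le x_0}\|\mathcal D(x)\|_{L_2(Q)}\lesssim\omega e^{ck},$$

with constants that do not depend on $c_5$ or $c_6$.

The norm of the sum in (C.5) is at most $h^k\sup_{0\le x\le kh}\|\mathcal D^{(k)}(x)\|_{L_2(Q)}$. Since $kh=c_5H^r\le x_0/2$, Cauchy's estimate yields

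$$\|p_+-p_-\|_{L_2(Q)}\lesssim2^{-k}h^k\,k!\,(2/x_0)^k\,\omega e^{ck}\le\omega\,(c_5e^c/\kappa)^k.$$

For small $c_5$, (C.3) now gives $\chi^2(P_+,P_-)\lesssim\omega^2e^{-k}\kappa^{-2k}$.

We claim that $e^{-k}\kappa^{-2k}\le e^{-L}$. If $\iota=0$, this holds because $k\ge2L$. If $\iota=1$, put $z=L/\tau>1$. Then $k/\tau\ge2z/(1+\log z)\ge z^{1/2}$, and so

$$k\{1+\log(k/\tau)\}\ge2k_*\{1+(\log z)/2\}\ge L.$$

Finally, (C.2) gives $\chi^2(P_+,P_-)\lesssim c_6^2\tau^{1-r}e^{-L}\le c_6^2/M$. ∎

### C3. Proof of the Lower Bound in Theorem 2

For small $c_6$, Lemma A2 gives

$$\chi^2(P_+^{\otimes M},P_-^{\otimes M})=\{1+\chi^2(P_+,P_-)\}^M-1\le1.$$

This holds with all $M$ event times revealed, and hence also for the observed data. The two-point bound shows that the minimax error is at least a constant multiple of $\eta\asymp\varepsilon$.

For the term $n^{-1/2}$, take $\Lambda=\lambda^\zeta$ and $\alpha(t)=t$. Let the coefficient of $W_1$ be $\pm cn^{-1/2}$, and let all others be zero. Unlabeled patients have the same law under both choices. By the formula for $\rho$, a labeled patient contributes $\chi^2$ divergence $O(c^2/n)$. For small $c$, the two-point bound gives a lower bound of order $n^{-1/2}$. The larger of the two lower bounds is at least half their sum. ∎

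### C4. Proof of the Lower Bound in Corollary 1

Use the same laws with $T$ unobserved. The factor $\rho$ is then absent from (C.5). The perturbation of the second feature can thus be omitted, and the proof of Lemma A2 applies in all three phases for every $p\ge1$. By (C.1), the two values of $E(W_1)$ differ by at least $d_0\eta\asymp\varepsilon$.

For the term $M^{-1/2}$, apply the two-point bound with $\Lambda=\lambda^\zeta$ and $\mathrm{pr}(\zeta_1=1)=1/2\pm cM^{-1/2}$. ∎
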